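# How Far Must an Ant See? An $N^{1/3}$ Threshold for Pheromone Ranking on a Noisy Line

Claude

*Autonomous unpublished manuscript*

Manifold alignment aware ants (M3A) extract a manifold from a point cloud by keeping the points that collect the most pheromone. The method is known to order points by their distance to a fitted linear manifold when one neighborhood contains the whole sample. We determine how far this guarantee extends to local neighborhoods on a straight line of length $N$, sampled at unit rate with gaussian noise of fixed level. We assume long walks, a pheromone exponent $\gamma<1/2$, a common normalizer that keeps the weights bounded away from zero, and a neighborhood radius $r$ between $\operatorname{polylog}N$ and $N/\operatorname{polylog}N$. We prove that the pheromone converges. Its logarithm is asymptotically the intended alignment score plus a Brownian motion along the line, of relative size $\sqrt{N/r^3}$ and with an explicit constant. The ranking is therefore asymptotically correct if and only if $r\gg N^{1/3}$, however small the fixed noise level. For $r\ll N^{1/3}$ it is no better than a coin toss, and the extracted points miss a positive fraction of the line. The same threshold holds for every decreasing weight profile with bounded second derivative, except the quadratic one. A reversible variant needs only a polylogarithmic radius.

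## 1 Introduction

Long, thin structures such as stellar streams are often recovered by ranking points according to how well they align with their surroundings. In the M3A algorithm of Mohammadi, Tino, and Bunte (2022), random walkers prefer neighbors that lie close to a tangent space found by local principal component analysis (PCA). They mark the visited points with pheromone, and the points with the most pheromone are retained.

For a simplified transition rule, those authors prove that the pheromone converges and sorts the points by their distance to the fitted subspace, provided that all points are neighbors. They then treat one patch of a longer manifold, merging its exterior into a single state. Extraction, however, applies one pheromone threshold to the entire data set, so points in different patches must be compared. The related locally aligned ant technique (Taghribi et al., 2023; Vilardi, Peletier, Contreras, & Bunte, 2026) has been assessed empirically. We know of no result on this global comparison for either method.

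In this article, we show that the comparison can fail even without curvature, outliers, or variation in density. Consider a line of length $N$ in $\mathbb R^D$, with one sample per unit length on average. Let $d_i$ be the distance of sample $i$ from the line, and let $\theta_i\in[0,1]$ be its relative position along it. Under the assumptions of section 2 (long walks, $\gamma<1/2$, positive weights with a common normalizer $\alpha$), the limiting pheromone of typical points satisfies

$$
\alpha\log f_i\;\approx\;\text{const}-d_i+\frac{1-\gamma}{1-2\gamma}\sqrt{\frac{32\operatorname{Var}(d)}{35(D-1)}\cdot\frac{N}{r^3}}\;B(\theta_i),
$$

where $B$ is a standard Brownian motion. Theorem 2 is the precise statement. Within this setting, it has three consequences:

1. The sorting property holds asymptotically if and only if neighborhoods contain many more than $N^{1/3}$ points. Lowering the noise does not help, because both variable terms are proportional to the noise level.
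2. Below the threshold, the retained points are as noisy as the original sample, and they leave gaps of length proportional to $N$.
3. The obstruction belongs to the algorithm. Polylogarithmic neighborhoods already estimate every $d_i$ consistently, and a small change to the weights makes them sufficient for the ants.

Brownian potentials are familiar from random walks in random environments (Sinai, 1982). The closest result is that of Bolthausen and Goldsheid (2008), who establish Sinai behavior for bounded jumps of fixed range in independent environments. Here the range diverges, the environment is computed from the data, and the walk feeds back on it. The main task is to find the size of the potential. The PCA errors have order $r^{-1/2}$, but their first-order effect does not accumulate. What accumulates is a term of order $1/r$ per neighborhood, caused by pairing a least squares fit with a weight that is not quadratic.

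Two other lines of work are related. Hashimoto, Sun, and Jaakkola (2015) prove convergence of stationary distributions on directed neighborhood graphs. In dimension one, they assume degree $\gg N^{2/3}(\log N)^{1/3}$ and an equicontinuity condition, and their walks involve neither tangent weights nor feedback. Akian, Gaubert, and Ninove (2007) prove convergence of a similar feedback iteration when the feedback strength is at most the reciprocal of the number of states. We need convergence at a fixed strength. We also use the explicit reversible law of power-reinforced walks (see Benaïm, Raimond, & Schapira, 2013) and the standard device of removing a drift by symmetry of the environment (see Bricmont & Kupiainen, 1991).

Section 2 fixes the model. Sections 3 and 4 give deterministic estimates without and with pheromone. Section 5 derives the Brownian limit, and section 6 applies it to manifold extraction.

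## 2 Background and Notation

The data are $x_i=(rs_i,y_i)\in\mathbb R\times\mathbb R^m$, with $m=D-1\ge1$. The first coordinates form a Poisson process of unit intensity on $[0,N]$. Thus the abscissae $s_i$ have intensity $r$ on $[0,L]$, where $L=N/r$. The $y_i$ are independent $\mathcal N(0,\sigma^2I_m)$ vectors, and $d_i=|y_i|$. We write $y$ and $d$ for generic copies, and $\ell=\log N$.

We write $i\sim j$ if $|x_i-x_j|<r$, allowing $i=j$. Let $\delta_{ij}$ be the distance from $x_j$ to the line through the mean of the neighbors of $x_i$ in their first principal direction. With $\beta=1-\gamma$, the weights and transition probabilities are

$$
w_{ij}=1-\frac{\omega(\delta_{ij})}{\alpha},\qquad
P_{ij}=\frac{w_{ij}^{\beta}f_j^{\gamma}}{\sum_{k\sim i}w_{ik}^{\beta}f_k^{\gamma}}\qquad(i\sim j).\tag{2.1}
$$

M3A is the case $\omega(\delta)=\delta$ (equations 3.3 and 4.2 of Mohammadi et al., 2022). We use the long-walk update of their section 5.2.1. Starting from the uniform distribution,

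$$
f^{(t+1)}=(1-\rho)f^{(t)}+\rho\,\pi^{(t+1)},\tag{2.2}
$$

where $\pi^{(t+1)}$ is the stationary distribution of $P$ computed from $f^{(t)}$. We let $N\to\infty$ under three assumptions.

- **A1.** The parameters $\gamma\in[0,1/2)$, $\rho\in(0,1]$, $\sigma>0$, and $D$ are fixed. So is $\omega$, a strictly increasing $C^2$ function on $[0,\infty)$ with $\omega(0)=0$ and bounded $\omega''$.
- **A2.** We have $\alpha\le\ell^2$. For some fixed $\eta\in(0,1)$, $\max_i\omega(d_i)\le(1-\eta)\alpha$ with probability tending to one.
- **A3.** We have $\ell^{C_0}\le r\le N/\ell^{C_0}$, where $C_0$ is a sufficiently large absolute constant. To avoid rounding, $L$ is an integer.

For M3A, A2 holds when $(1+\epsilon)\sigma\sqrt{2\ell}\le\alpha\le\ell^2$. It corresponds to the setting of the original analysis, in which all neighbors have nonzero weight. In all cases, A2 keeps $\alpha$ bounded away from zero. Put

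$$
w(y)=\max\{1-\omega(|y|)/\alpha,\ \eta\},\qquad \mu=\mathbb E\,w(y),\qquad \zeta(y)=\omega'(|y|)\,y/|y|,
$$

and $w_j=w(y_j)$, $\zeta_j=\zeta(y_j)$. Thus $w_j$ is the weight that the true line would assign to $x_j$.

Positive constants $c,C$ depend only on the fixed parameters. The symbol $\tilde O(a)$ denotes a quantity bounded, uniformly in all indices, by $Ca$ times an absolute power of $\ell$. Besides the inequalities of Bernstein and Hoeffding, we use two standard results.

- (Bonami, 1970.) For independent uniform signs $\epsilon_j$ and $p\ge2$, $\|\sum_{j<l}a_{jl}\epsilon_j\epsilon_l\|_p\le(p-1)(\sum a_{jl}^2)^{1/2}$.
- (McLeish, 1974.) Suppose a martingale difference array $(X_{L,n})_{n\le L}$ has $\max_n|X_{L,n}|\to0$ in mean square and $\sum_{n\le\theta L}X_{L,n}^2\to\theta$ in probability for each $\theta\in[0,1]$. Then its partial sum process converges in distribution to standard Brownian motion.

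## 3 Homogeneous Markov Chain

In this section and the next, $I$ is an interval with integer endpoints carrying points with noninteger abscissae $s_i$. Each cell $[k/4,(k+1)/4]\subset I$ holds between $r/8$ and $r/2$ points. The block $I_n$ consists of the points with $n<s_i<n+1$. We write $\operatorname{osc}_nu$ for the oscillation (maximum minus minimum) of $u$ over $|s_i-n|\le2$.

**Definition 1.** *A stochastic matrix $Q$ is $K$-regular if all its entries are at most $K/r$, with $Q_{ij}=0$ for $|s_i-s_j|>1$ and $Q_{ij}\ge1/(Kr)$ for $|s_i-s_j|\le1/2$.*

Constants in this section depend only on $K$. Let $V$ be a union of at most three consecutive blocks, and let $Q_V$ be the corresponding submatrix. Moving one cell at a time gives

$$
(Q_V^{12})_{ij}\ge c/r\qquad(i,j\in V).\tag{3.1}
$$

Let $\pi$ be the stationary distribution, and let $V$ consist of the block of $j$ and the adjacent blocks. Then $\pi_j\le K\pi(V)/r$, while $\pi_i\ge c\pi(V)/r$ for $i\in V$. Hence $\pi$ is comparable at nearby points, and the reversed chain $Q^*_{ij}=\pi_jQ_{ji}/\pi_i$ is regular too.

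**Lemma 1.** *Let $Q$ be regular and $\phi-Q\phi=F$. Suppose that for every integer $n\in I$,*

$$
\max_{|s_i-n|\le1}|F_i|\le b_n,\qquad \Big|\sum_{s_i<n}\pi_iF_i\Big|\le b_n\,\pi\{i:|s_i-n|\le1\}.
$$

*Then $\operatorname{osc}_k\phi\le C\sum_ne^{-c|k-n|}b_n$.*

**Proof.** Let $E_n=\sum_{s_i<n}\pi_iF_i$, which vanishes at both ends of $I$. Then $F=\sum_nF^n$, where

$$
F^n=F\mathbf 1_{I_n}+E_n\frac{\mathbf 1_{I_n}}{\pi(I_n)}-E_{n+1}\frac{\mathbf 1_{I_{n+1}}}{\pi(I_{n+1})},
$$

and the last term is omitted for the last block. Each $F^n$ has $\pi$-mean zero, is supported on $V=I_n\cup I_{n+1}$, and is bounded by $C(b_n+b_{n+1})$. Solve $\phi^n-Q\phi^n=F^n$. Since $\phi-\sum_n\phi^n$ is constant, it suffices to estimate each $\phi^n$.

Let $\tilde Q\ge Q_V$ be the chain watched only on $V$. As $\phi^n$ is harmonic off $V$, we have $\phi^n-\tilde Q\phi^n=F^n$ on $V$. By equation 3.1, $\tilde Q^{12}$ contracts oscillations by a factor $1-c$. So the oscillation of $\phi^n$ on $V$ is at most $C\|F^n\|_\infty$. The maximum principle extends this bound to all points.

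For $k\ge n+2$, let $O_k$ be the oscillation of $\phi^n$ on $\{s>k\}$. By the maximum principle, it equals the oscillation on $I_k$. The function $u=\phi^n-\min_{s>k}\phi^n$ is nonnegative and harmonic on $\{s>k\}$. With $V'=I_{k+1}\cup I_{k+2}\cup I_{k+3}$, equation 3.1 gives

$$
\frac cr\sum_{j\in V'}u_j\le u_i\le\frac Kr\sum_{j\in V'}u_j\qquad(i\in I_{k+2}).
$$

Thus $O_{k+2}\le(1-c)O_k$. The left side is treated in the same way. □

**Corollary 1.** *Let $Q^0,Q^1$ be regular, with stationary distributions $\pi^0,\pi^1$. If $|Q^1_{ij}-Q^0_{ij}|\le b_n/r$ whenever $|s_i-n|\le2$, then $\operatorname{osc}_k\log(\pi^1/\pi^0)\le C\sum_ne^{-c|k-n|}b_n$.*

**Proof.** Interpolate linearly between the two matrices, which preserves regularity. The derivative $\phi$ of $\log\pi$ solves $\phi-Q^*\phi=F$, with $F_j=\sum_i\pi_i(Q^1-Q^0)_{ij}/\pi_j$. The rows of $Q^1-Q^0$ sum to zero, so only rows with $|s_i-n|\le1$ contribute to $\sum_{s_j<n}\pi_jF_j$. Apply lemma 1 to $Q^*$ and integrate. □

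## 4 Ant Colony: Nonhomogeneous Markov Chain

We now show that the pheromone converges and that its limit depends only locally on the data. Call a system of weights *$\varepsilon$-admissible* if:

- The cell counts are as in section 3.
- The relation $\sim$ is symmetric, holds when $|s_i-s_j|\le1/2$, and fails when $|s_i-s_j|>1$.
- We have $|w_{ij}-w_j|\le\varepsilon$ for $i\sim j$, where $w_j\in[\eta,1]$.

Let $\Phi(v)$ be the logarithm of the stationary distribution of $P$ at $f=e^v$. We regard $v$ and $\Phi(v)$ modulo additive constants. For $0<\lambda\le1$ and integers $n\in I$, define

$$
[u]_n=\max_{i,j}\frac{|u_i-u_j|}{e^{\lambda|s_i-n|}+e^{\lambda|s_j-n|}},\qquad \mathcal D=\{v:\max_n[v]_n\le M\}.
$$

The following properties are immediate, with absolute constants:

1. $\operatorname{osc}_ku\le Ce^{\lambda|k-n|}[u]_n$.
2. If $\operatorname{osc}_ku\le be^{\lambda|k-n|}$ for all $k$, then $[u]_n\le Cb/\lambda$.
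3. $[Qu]_n\le e^\lambda[u]_n$ for regular $Q$.
4. $[\log(ae^u+be^{u'})]_n\le\max\{[u]_n,[u']_n\}$ for $a,b\ge0$, not both zero.

**Theorem 1.** *Let $0\le\gamma<1/2$. There are $M,\lambda,\varepsilon_0>0$, depending only on $\gamma$ and $\eta$, such that every $\varepsilon$-admissible system with $\varepsilon\le\varepsilon_0$ has these properties:*

*(a) $\Phi$ has exactly one fixed point $v^*$ in $\mathcal D$, and iteration 2.2 converges to $f\propto e^{v^*}$.*

*(b) At this limit, $P$ is regular and $f_iP_{ij}/(f_jP_{ji})=1+O(\varepsilon)$ for $i\sim j$.*

*(c) Let $W\subset I$ have integer endpoints, and let $v^W$ be the fixed point of the subsystem on $W$, with the inherited weights. If $n\in W$ is at distance at least $T$ from both ends of $W$, then $[v^*|_W-v^W]_n\le Ce^{-cT}$.*

**Proof.** Put $\nu=\gamma+1/2<1$. Let $P^0$ be the chain with $w_j$ in place of $w_{ij}$. It is reversible, with

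$$
\pi_i^0\propto w_i^\beta e^{\gamma v_i}\sum_{j\sim i}w_j^\beta e^{\gamma v_j}.
$$

At $v=0$, the total oscillation of $\log\pi^0$ is at most some $C_1=C_1(\eta)$. Set $M=(C_1+1)/(1-\nu)$. By property 1, both $P$ and $P^0$ are regular for $v\in\mathcal D$, with a constant independent of $\lambda$. Corollary 1 gives $\operatorname{osc}_k\log(\pi/\pi^0)\le C\varepsilon$. Consequently,

$$
P^*_{ij}=P_{ij}(1+O(\varepsilon)).\tag{4.1}
$$

Differentiating the balance equation in a direction $u$ gives $\dot\Phi-P^*\dot\Phi=\gamma(u-P^*Pu)$. Therefore, modulo constants,

$$
\dot\Phi=\gamma(u+Pu+\phi),\qquad\text{where }\ \phi-P^*\phi=(P^*-P)u.
$$

By equation 4.1, $|((P^*-P)u)_i|\le C\varepsilon\operatorname{osc}_ku$ for $|s_i-k|\le1$. Also,

$$
\sum_{s_i<k}\pi_i((P^*-P)u)_i=\sum_i\pi_iu_i\,((P-P^*)\mathbf 1_{\{s<k\}})_i .
$$

The last factor is $O(\varepsilon)$ and vanishes unless $|s_i-k|\le1$. Adding a constant to $u$ does not change the sum. Thus lemma 1 applies with $b_k=C\varepsilon\operatorname{osc}_ku$. For small $\lambda$, properties 1 to 3 yield

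$$
[\dot\Phi]_n\le\gamma(1+e^\lambda+C\varepsilon/\lambda)[u]_n,\qquad[\Phi(0)]_n\le C_1+C\varepsilon/\lambda .
$$

Choose $\lambda$ and then $\varepsilon_0$ so that these bounds are at most $\nu[u]_n$ and $C_1+1$. Then $\Phi$ maps the convex set $\mathcal D$ into itself and contracts every $[\cdot]_n$ by the factor $\nu$. This gives $v^*$, and equation 4.1 gives part b.

By property 4, $\log f^{(t)}$ stays in $\mathcal D$. Let $\Lambda=\limsup_t[\log f^{(t)}-v^*]_n$, and fix $\epsilon>0$. For large $t$, we have $[\log\pi^{(t)}-v^*]_n\le\nu(\Lambda+\epsilon)$. The vector $f^{(t)}$ is a mixture of such distributions and of earlier terms whose total weight tends to zero. The entries of all these distributions are bounded below uniformly in $t$. Property 4 therefore gives $\Lambda\le\nu(\Lambda+\epsilon)$. Hence $\Lambda=0$, proving part a.

For part c, watch the limiting chain only on $W$. Its stationary distribution is proportional to $e^{v^*}|_W$. An excursion leaves from and returns to the same end block of $W$. By equation 3.1, it visits the adjacent outer block $O(1)$ times in expectation, so the watched chain is regular. Outside the two end blocks, its rows agree with those of the subsystem at $v^*|_W$. Corollary 1 and property 2 give

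$$
[v^*|_W-\Phi_W(v^*|_W)]_n\le Ce^{-cT}.
$$

Since $v^*|_W$ lies in the contraction domain of $\Phi_W$, dividing this bound by $1-\nu$ proves the claim. □

## 5 Theoretical Analysis

We return to the random data and assume A1 to A3 throughout.

**5.1 Spectral Analysis.** For $g\in\mathbb R^m$, let

$$
q(y,g)=\omega(|y-g|)-\omega(|y|)+\zeta(y)\cdot g .
$$

A gaussian convolution is smooth, and $g\mapsto\mathbb E\,\omega(|y-g|)$ is radial. Hence $\mathbb E\,q(y,g)=c_1|g|^2+O(|g|^3)$ for a real constant $c_1$. Moreover,

$$
|q|\le\omega'(|y|)\,q_0+C|g|^2,\qquad q_0=|y-g|-|y|+g\cdot y/|y|\in[0,2|g|].
$$

The same smoothness gives $\mathbb E\,q_0=O(|g|^2)$. The coefficients of an affine function below are its slope and its value at a point of the region under discussion.

**Lemma 2.** *With probability tending to one, the inequality in A2 holds, $\max_id_i\le\ell$, and the following estimates hold for all intervals $J\subset[0,L]$ of length at most 4. For $\varphi\in\{1,w,y,\zeta,\zeta\zeta^T/w\}$ and every function $F$ of bounded variation,*

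$$
\frac1r\sum_{s_j\in J}\varphi(y_j)F(s_j)=\mathbb E\varphi\int_JF+\tilde O\Big(\sqrt{|J|/r}+1/r\Big)\big(\sup_J|F|+\operatorname{TV}_JF\big).\tag{5.1}
$$

*For every affine $g$ with coefficients bounded by $r^{-1/2}$ times a prescribed power of $\ell$,*

$$
\frac1r\sum_{s_j\in J}q(y_j,g(s_j))=c_1\int_J|g|^2+\tilde O(r^{-5/4}),\qquad\frac1r\sum_{s_j\in J}|q(y_j,g(s_j))|=\tilde O(1/r).\tag{5.2}
$$

**Proof.** Truncate at $|y|\le\ell$, which changes expectations by less than any power of $1/N$. For $F=1$, apply Bernstein's inequality for Poisson sums and a union bound over endpoints in a grid of mesh $1/r$. Moving an endpoint to the grid affects $\tilde O(1)$ terms. Summation by parts gives the result for all $F$, including those that depend on the data.

The summands in equation 5.2 are $\tilde O(r^{-1/2})$, with first absolute moment $\tilde O(1/r)$ and second moment $\tilde O(r^{-3/2})$. Bernstein's inequality bounds the deviation of either average by $\tilde O(r^{-5/4})$. Since $q$ is $\tilde O(1)$-Lipschitz in $g$, a grid of mesh $r^{-2}$ for the coefficients makes the bound uniform. □

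We work on this event. For each $i$, the conditions $j\sim i$ and $|s_i-s_j|\le1$ differ only when $0\le1-|s_i-s_j|\le4\ell^2/r^2$. This happens for $\tilde O(1)$ indices $j$. Define the linearized fit

$$
g(s,s')=\frac1r\sum_{|s_l-s|\le1}\Big(\frac12+\frac32(s_l-s)(s'-s)\Big)y_l .
$$

**Lemma 3.** *There are affine functions $g_i$, with coefficients $\tilde O(r^{-1/2})$, such that for $|s_i-s_j|\le1$,*

$$
\Delta_{ij}:=w_{ij}-w_j=\frac1\alpha\big(\zeta_j\cdot g_i(s_j)-q(y_j,g_i(s_j))\big)+\tilde O(r^{-3}).\tag{5.3}
$$

*If $s_i\in[1,L-1]$, then $g_i-g(s_i,\cdot)$ has coefficients $\tilde O(1/r)$.*

**Proof.** In the neighborhood of $i$, let $\bar s,\bar y$ be the means, $V_s\asymp1$ the variance of $s$, and $\mathbf c$ the covariance of $s$ and $y$. By equation 5.1, $\bar y$ and $\mathbf c$ are $\tilde O(r^{-1/2})$. The covariance matrix of the points is

$$
\begin{pmatrix}r^2V_s&r\mathbf c^T\\ r\mathbf c&C_y\end{pmatrix},\qquad C_y=\tilde O(1).
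$$

Its top eigenvalue $\lambda_1\ge r^2V_s$ is simple, by interlacing. The eigenvector is $(1,\mathbf p)$, where $\mathbf p=(\lambda_1-C_y)^{-1}r\mathbf c$ and $\lambda_1=r^2V_s+r\mathbf c\cdot\mathbf p$. Hence $\mathbf p=\tilde O(r^{-3/2})$ and $r\mathbf p=\mathbf c/V_s+\tilde O(r^{-2})$.

Take $g_i(s)=\bar y+r\mathbf p(s-\bar s)$. Then $\delta_{ij}=|y_j-g_i(s_j)|(1+O(|\mathbf p|^2))$, which gives equation 5.3. For $s_i\in[1,L-1]$, the neighborhood has $2r(1+\tilde O(r^{-1/2}))$ points, and both $\bar s-s_i$ and $V_s-1/3$ are $\tilde O(r^{-1/2})$. This proves the last claim. □

The system is therefore $\tilde O(r^{-1/2})$-admissible, and theorem 1 applies.

**5.2 The Potential.** Let $f$ be any positive multiple of the limiting pheromone. Define

$$
Z_i=\frac1{2r\mu}\sum_{j\sim i}w_{ij}^\beta f_j^\gamma,\qquad\psi_i=\frac{f_i}{Z_i},\qquad S_j=\frac1{2r\mu}\sum_{i\sim j}\psi_i .
$$

For an array $A_{ij}$, let $\langle A\rangle_j=(2r\mu S_j)^{-1}\sum_{i\sim j}\psi_iA_{ij}$. Put $\hat w_j=\langle w^\beta\rangle_j^{1/\beta}$, where the array being averaged is $w_{ij}^\beta$. The balance equation then reads $f_j=S_j^{1/\beta}\hat w_j$. Set

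$$
G_j=f_j^\gamma\hat w_j^\beta=S_j^{\gamma/\beta}\hat w_j,\qquad e_{ij}=\Big(\frac{w_{ij}}{\hat w_j}\Big)^\beta-1,\qquad h_i=\frac{S_i}{Z_i},\qquad H_i=\log h_i .
$$

We call $H$ the potential. Direct substitution gives $\psi_i=G_ih_i$ and the exact identities

$$
f_iP_{ij}=\frac{G_iG_jh_i(1+e_{ij})}{2r\mu},\qquad\sum_{j\sim i}G_jh_j=h_i\sum_{j\sim i}G_j(1+e_{ij}).\tag{5.4}
$$

Both $\hat w_j-w_j$ and $e_{ij}$ are $\tilde O(r^{-1/2})$. Let $T=\lceil\ell^2\rceil$.

**Lemma 4.** *For $i\sim j$, we have $H_i-H_j=\tilde O(r^{-1/2})$. Moreover,*

$$
\log f_i=\log w_i+\frac{H_i}{1-2\gamma}+\xi_i,\tag{5.5}
$$

*where $\xi_i=O(1)$ for all $i$, and $\xi_i=\tilde O(r^{-1/2})$ for $s_i\in[T,L-T]$.*

**Proof.** The first claim follows from theorem 1b and equation 5.4. Define $\xi$ by equation 5.5, and substitute it into $\beta\log(f_i/\hat w_i)=\log Z_i+H_i$. The terms involving $H_i$ cancel, leaving

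$$
\beta\xi_i=\log\Big(\frac1{2r\mu}\sum_{j\sim i}w_je^{\gamma\xi_j}\Big)+\tilde O(r^{-1/2}).
$$

Thus $|\xi_i|\le(\gamma/\beta)\max_{j\sim i}|\xi_j|+b_i$. Here $b_i=O(1)$, and $b_i=\tilde O(r^{-1/2})$ on $[1,L-1]$ by equation 5.1. Since $\gamma/\beta<1$, taking the maximum gives $\xi=O(1)$. Iterating $T-1$ times gives the interior bound. □

Multiplying $f$ by $a$ adds $(1-2\gamma)\log a$ to $H$. For $z\in[2T,L-2T]$, we can therefore *normalize at $z$*, making $H$ vanish at the nearest abscissa. Within any fixed distance of $z$, we then have

$$
f_j,\ \psi_j,\ G_j=w_j(1+\tilde O(r^{-1/2})),\qquad S_j,\ Z_j,\ h_j=1+\tilde O(r^{-1/2}).\tag{5.6}
$$

**5.3 The Flow across a Cut.** Call a function *tame* if it is $\tilde O(1/r)$ and changes by $\tilde O(r^{-5/4})$ when its arguments move by at most $r^{-1/2}$. For tame $F$ and an interval $J$ near $z$,

$$
\frac1r\sum_{s_a\in J}\psi_aF(s_a)=\mu\int_JF+\tilde O(r^{-5/4}).\tag{5.7}
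$$

To see this, replace $\psi_a$ by $w_a$, and cut $J$ into $O(r^{1/2})$ pieces of length at most $r^{-1/2}$. On each piece, replace $F$ by a constant and apply equation 5.1.

By equation 5.1, the coefficients of $g(s,\cdot)$ are $\tilde O(r^{-1/2})$, and they change by $\tilde O(r^{-3/4})$ when $s$ moves by $r^{-1/2}$. Consequently,

$$
Y_1(s,J)=\frac1r\sum_{s_j\in J}\zeta_j\cdot g(s,s_j),\qquad Y_2(s,s'',J)=\int_Jg(s,s')\cdot g(s'',s')\,ds'
$$

are tame in $s$, $s''$, and the endpoints of $J$, all taken near $z$.

For a function of $(s,s')$, a bar denotes its average over $s\in[s'-1,s'+1]$. Define $c_2$ by $\mathbb E[\zeta\zeta^T/w]=c_2I_m$, and put

$$
\Omega(s,s')=\frac{\beta c_1}{\alpha}|g(s,s')|^2+\frac{\beta\gamma c_2}{2\alpha^2}|g(s,s')-\bar g(s')|^2,
$$

$$
Y(s,J)=\frac{\beta}{\alpha r}\sum_{s_j\in J}\zeta_j\cdot\big(g(s,s_j)-\bar g(s_j)\big)+\int_J\big(\bar\Omega(s')-\Omega(s,s')\big)\,ds'.
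$$

The function $Y$ is a linear combination of averages of $Y_1$ and $Y_2$, so it is tame.

**Lemma 5.** *Normalize at $z\in[2T,L-2T]$. For $|s_i-z|\le2$ and every interval $J\subset[s_i-1,s_i+1]$,*

$$
\frac1r\sum_{j\sim i,\ s_j\in J}G_je_{ij}=Y(s_i,J)+\tilde O(r^{-5/4}).
$$

**Proof.** Let $\Delta'_{ij}=\Delta_{ij}-\langle\Delta\rangle_j$. Taylor's formula gives

$$
\hat w_j=w_j+\langle\Delta\rangle_j-\frac{\gamma}{2w_j}\langle\Delta'^2\rangle_j+\tilde O(r^{-3/2}),
$$

and hence

$$
G_je_{ij}=\beta S_j^{\gamma/\beta}\Delta'_{ij}+\frac{\beta\gamma}{2w_j}\big(\langle\Delta'^2\rangle_j-\Delta_{ij}'^2\big)+\tilde O(r^{-3/2}).\tag{5.8}
$$

Write out the averages, and make the sum over $j$ innermost. Two changes each cost $\tilde O(r^{-3/2})$: replacing the neighborhoods in these inner sums by intervals, and dropping the powers of $S_j$ from the quadratic terms. What remains are inner sums of two kinds, over intervals $J'$, for which we claim

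$$
\frac1r\sum_{s_j\in J'}S_j^p\Delta_{aj}=\frac1\alpha Y_1(s_a,J')-\frac{c_1}\alpha Y_2(s_a,s_a,J')+\tilde O(r^{-5/4}),\tag{5.9}
$$

$$
\frac1r\sum_{s_j\in J'}\frac{\Delta_{aj}\Delta_{bj}}{w_j}=\frac{c_2}{\alpha^2}Y_2(s_a,s_b,J')+\tilde O(r^{-3/2}).\tag{5.10}
$$

Here $p\in\{\gamma/\beta,\gamma/\beta-1\}$, and each of $a,b$ is either $i$ or an outer summation index.

Insert equation 5.3. In equation 5.10, the terms containing $q$ are $\tilde O(r^{-3/2})$ by equation 5.2. The remaining term is evaluated by equation 5.1 and lemma 3. In equation 5.9, the $q$ term is evaluated by equations 5.2 and 5.6.

It remains to remove $S_j^p$ from the linear term. We have $S_j=S(s_j)+\tilde O(1/r)$, where

$$
S(s)=\frac1{2r\mu}\sum_{|s_l-s|\le1}\psi_l=1+\tilde O(r^{-1/2}).
$$

On a piece of length $r^{-1/2}$, the total variation of $S$ is $\tilde O(r^{-1/2})$. So both the supremum and the variation of $(S^p-1)g_a$ on that piece are $\tilde O(1/r)$. As $\mathbb E\zeta=0$, equation 5.1 bounds the contribution of the piece by $\tilde O(r^{-7/4})$. The total is $\tilde O(r^{-5/4})$. Finally, replacing $g_a$ by $g(s_a,\cdot)$ costs $\tilde O(r^{-3/2})$. This proves equation 5.9.

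The main terms of equations 5.9 and 5.10 are tame. By equation 5.7, each outer sum $(2r\mu)^{-1}\sum_a\psi_a$ can be replaced by $\frac12\int ds_a$. Equation 5.8 then sums to $Y$. □

Let $J_z(s)$ be the part of $[s-1,s+1]$ lying on the opposite side of $z$ from $s$. With $\Theta(u)=\frac12(1-|u|)_+^2$, define

$$
\mathcal H(z)=\frac{\sum_jw_j\Theta(s_j-z)H_j}{\sum_jw_j\Theta(s_j-z)},\qquad X(z)=\frac3\mu\int_{z-1}^{z+1}\operatorname{sgn}(z-s)\,Y(s,J_z(s))\,ds .
$$

The smoothed potential $\mathcal H$ is Lipschitz.

**Lemma 6.** *For almost every $z\in[3T,L-3T]$, we have $\mathcal H'(z)=X(z)+\tilde O(r^{-5/4})$.*

**Proof.** In equilibrium, no net flow crosses $z$. By equation 5.4,

$$
\sum_{s_i<z<s_j,\ i\sim j}G_iG_j(h_j-h_i)=\sum_i\operatorname{sgn}(z-s_i)\,\psi_i\sum_{j\sim i,\ s_j\in J_z(s_i)}G_je_{ij}.\tag{5.11}
$$

After normalizing at $z\in[2T,L-2T]$, the right side is $\tilde O(r)$ by lemma 5.

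We first sharpen lemma 4. Apply lemma 1 to $\phi=H$ and the regular, reversible chain $Q_{ij}\propto\mathbf 1_{\{i\sim j\}}G_j$. Its stationary distribution is proportional to $G_i\sum_{j\sim i}G_j$, and its cut sums are proportional to $\sum_{s_i<n<s_j,\,i\sim j}G_iG_j(H_i-H_j)$. Lemma 4 permits $b_n=\tilde O(r^{-1/2})$ for every $n$.

For $n\in[2T,L-2T]$, normalize at $n$, so that $h_j-h_i=H_j-H_i+\tilde O(1/r)$ nearby. The second identity in equation 5.4 and lemma 5 give $H-QH=\tilde O(1/r)$ there. Equation 5.11 gives the corresponding bound on the cut sum. Thus $b_n=\tilde O(1/r)$ for these $n$. By lemma 1, $H$ oscillates by only $\tilde O(1/r)$ within distance 1 of any $z\in[3T,L-3T]$.

Now divide equation 5.11 by $r^2$. Up to $\tilde O(r^{-3/2})$, its left side equals

$$
\frac1{r^2}\sum_{s_i<z<s_j,\ i\sim j}w_iw_j(H_j-H_i).
$$

Subtract $\mathcal H(z)$ from both values of $H$. In each of the two resulting terms, sum over the other index using equation 5.1. To the same accuracy, we obtain

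$$
\frac\mu r\sum_jw_j\,\operatorname{sgn}(s_j-z)(1-|s_j-z|)_+\,(H_j-\mathcal H(z))=\frac\mu r\,\mathcal H'(z)\sum_jw_j\Theta(s_j-z).
$$

Since $\int\Theta=1/3$, this is $\frac13\mu^2\mathcal H'(z)+\tilde O(r^{-3/2})$. By lemma 5 and equation 5.7, applied on each side of $z$, the right side is $\frac13\mu^2X(z)+\tilde O(r^{-5/4})$. □

**5.4 Pheromone Distribution for a Linear Manifold.** Put

$$
\tau_N=\sqrt{\frac N{r^3}},\qquad\Sigma^2=\frac{32}{35(D-1)}\Big(\mathbb E[d^2]\,\mathbb E[\omega'(d)^2]-\mathbb E[d\,\omega'(d)]^2\Big).
$$

By the Cauchy–Schwarz inequality, $\Sigma=0$ exactly when $\omega$ is a multiple of $\delta^2$. We call such profiles *quadratic*. For M3A, the expression in parentheses is $\operatorname{Var}(d)$, and $\mu\to1$.

**Theorem 2.** *Assume A1 to A3. With probability tending to one, iteration 2.2 converges to a distribution $f$ satisfying*

$$
\log f_i=a_N+\log w_i+\frac{1-\gamma}{1-2\gamma}\cdot\frac{\tau_N}{\alpha\mu}\Big(B_N(s_i/L)+\tilde O(r^{-1/4})\Big)+\tilde O(r^{-1/2})
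$$

*for all $s_i\in[T,L-T]$. For the other points, the last term is $O(1)$. Here $a_N$ does not depend on $i$, and $B_N$ converges in distribution in $C[0,1]$ to $\Sigma B$, where $B$ is a standard Brownian motion. If $\omega$ is quadratic, then $B_N=0$.*

**Proof.** We sum the errors in lemma 6, integrate its main term, and then pass to the limit.

*Step 1: The errors do not accumulate linearly.* For integers $3T\le n<L-3T$, let

$$
R_n=\mathcal H(n+1)-\mathcal H(n)-\int_n^{n+1}X=\tilde O(r^{-5/4}).
$$

Define $\hat R_n$ by the same formula, with $H$ computed from the fixed point of the subsystem on $[n-T,n+1+T]$. Set $\hat R_n=0$ if that subsystem is not $\varepsilon_0$-admissible, or if the value exceeds $\ell^Cr^{-5/4}$ in magnitude. Here $C$ is larger than the exponent implicit in lemma 6.

The variable $\hat R_n$ depends only on the data in $[n-T-1,n+T+2]$. Reflection about $n+1/2$ preserves their law, preserves admissibility, and changes the sign of $\hat R_n$. Hence $\mathbb E\hat R_n=0$. Split the indices into $2T+3$ residue classes, each consisting of independent variables. Hoeffding's inequality and a union bound show that, with probability tending to one, all partial sums of the $\hat R_n$ are $\tilde O(\sqrt L\,r^{-5/4})$.

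The increment of $\mathcal H$ is a Lipschitz function of the differences of $\log f$ within distance 3 of $[n,n+1]$. On the event of lemma 2, theorem 1c therefore shows that the truncation is inactive and $|R_n-\hat R_n|\le Ce^{-cT}$. Thus, uniformly in integers $n\in[3T,L-3T]$,

$$
\mathcal H(n)-\mathcal H(3T)=\int_{3T}^nX+\tilde O(\sqrt L\,r^{-5/4}).\tag{5.12}
$$

*Step 2: The main term.* By its definition,

$$
X(z)=\frac1{r^2}\sum_{j,l}\big[k_1(s_j-z,s_l-z)\,\zeta_j\cdot y_l+k_2(s_j-z,s_l-z)\,y_j\cdot y_l\big].
$$

The kernels are deterministic, bounded, and supported in $[-3,3]^2$. By reflection, they change sign when both arguments do. Their integrals over $z\in\mathbb R$ are therefore odd functions of $s_l-s_j$. In particular, the integrated $k_2$ terms for $(j,l)$ and $(l,j)$ cancel.

For $k_1$, the integral of $\operatorname{sgn}(z-s)$ over $z$ between $s$ and $s_j$ is $s_j-s$. The $\bar g(s_j)$ term then vanishes on integration over $s$. The remaining coefficient is $3\beta\,\kappa(s_l-s_j)/(\alpha\mu)$, where

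$$
\kappa(u)=\int_{|v|\le1,\ |v+u|\le1}v\Big(\frac12+\frac32v(v+u)\Big)dv .
$$

This function is odd and supported in $[-2,2]$. Direct integration gives

$$
\kappa(u)=-u+u^2-\frac{u^4}8\quad(0\le u\le2),\qquad\int_0^2\kappa^2=\frac{16}{315}.
$$

For integers $0\le n\le L$, define

$$
U(n)=\sum_{s_j<s_l<n}\kappa(s_l-s_j)\,\Gamma_{jl},\qquad\Gamma_{jl}=\zeta_j\cdot y_l-\zeta_l\cdot y_j .
$$

We claim that, with probability tending to one and uniformly in $n$,

$$
\int_{3T}^nX=\frac{3\beta}{\alpha\mu r^2}\big(U(n)-U(3T)\big)+\tilde O(1/r),\qquad U(n+1)-U(n)=\tilde O(r).\tag{5.13}
$$

The error in the first formula involves only the $O(r)$ points within distance 6 of $3T$ or $n$. Its diagonal terms total $\tilde O(1/r)$. Condition on the abscissae and on each $y_j$ up to sign. Since $\zeta$ is odd, the other terms form a quadratic form in independent signs, with $O(r^2)$ coefficients of size $\tilde O(r^{-2})$. Bonami's inequality with $p=\ell$ and a union bound prove the first formula. The same argument proves the second.

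Set $B_N(n/L)=3U(n)/(r\sqrt L)$, and interpolate linearly. Note that $\tau_N=\sqrt L/r$. By lemma 4, $H_i$ is within $\tilde O(r^{-1/2})$ of $\mathcal H(n)$ for the nearest integer $n\in[3T,L-3T]$. Equations 5.5, 5.12, and 5.13 now give the stated expansion.

*Step 3: The limit.* We have

$$
\Gamma_{jl}=\frac{y_j\cdot y_l}{d_jd_l}\big(\omega'(d_j)d_l-\omega'(d_l)d_j\big).
$$

This vanishes for quadratic $\omega$. In general, directions and lengths are independent, so

$$
\mathbb E\,\Gamma^2=\frac2m\Big(\mathbb E[d^2]\,\mathbb E[\omega'(d)^2]-\mathbb E[d\,\omega'(d)]^2\Big).
$$

Because $\Gamma_{jl}$ is odd in each of $y_j$ and $y_l$, distinct pairs are orthogonal, and the increments $\Lambda_n=U(n+1)-U(n)$ are martingale differences. For $n\ge2$,

$$
\mathbb E\Lambda_n^2=\frac{16}{315}\,r^2\,\mathbb E\,\Gamma^2=\frac{r^2\Sigma^2}{9}.
$$

Bonami's inequality with $p=4$ gives $\mathbb E\Lambda_n^4=O(r^4)$. Increments whose indices differ by at least 3 are independent. Hence $9\sum_{n<\theta L}\Lambda_n^2/(r^2L)\to\theta\Sigma^2$ in probability, and $\max_n|\Lambda_n|/(r\sqrt L)\to0$ in mean square. McLeish's theorem completes the proof. □

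## 6 Consequences for Manifold Extraction

Let $\mathcal C_N$ be the fraction of pairs in which the point closer to the line has more pheromone in the limit. Perfect sorting gives $\mathcal C_N=1$, and a random order gives about $1/2$.

**Corollary 2.** *Assume A1 to A3, with $\omega$ not quadratic. This includes M3A.*

*(a) If $r/N^{1/3}\to\infty$, then $\mathcal C_N\to1$ in probability.*

*(b) If $r/N^{1/3}\to0$, then $\mathcal C_N\to1/2$ in probability.*

*(c) If $r\asymp N^{1/3}$, every subsequential limit in distribution of $\mathcal C_N$ lies almost surely in $(1/2,1)$.*

**Proof.** Pass to a subsequence on which $\tau_N\to\tau\in[0,\infty]$, $\alpha\to\alpha_\infty\in(0,\infty]$, and $\mu$ converges. Then $-\alpha\log w(y)$ converges locally uniformly to a continuous, strictly increasing function $\varphi(|y|)$. If $\alpha_\infty=\infty$, this function is $\omega$. Otherwise, A2 forces $\sup\omega\le(1-\eta)\alpha_\infty$, and $\varphi=-\alpha_\infty\log(1-\omega/\alpha_\infty)$.

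The empirical law of $(s_i/L,d_i)$ converges to that of $(\theta,d)$, where $\theta$ is uniform and independent of $d$. By Skorokhod's representation, we may assume that this convergence and $B_N\to\Sigma B$ hold almost surely. Outside a vanishing fraction of points, theorem 2 gives

$$
\frac{\alpha(\log f_i-a_N)}{1+\tau_N}=-a\,\varphi(d_i)+b\,B(s_i/L)+o(1).\tag{6.1}
$$

Here $a=1/(1+\tau)$, and $b$ is a positive multiple of $1-a$. The occupation measure of $B$ has no atoms, so the limiting score has ties with probability zero. For independent copies $(\theta,d)$ and $(\theta',d')$, symmetry gives

$$
\mathcal C_N\to\frac12+\frac12\,\mathbb P\Big(b\,|B(\theta)-B(\theta')|<a\,|\varphi(d)-\varphi(d')|\ \Big|\ B\Big).
$$

The conditional probability is 1 when $b=0$ and 0 when $a=0$. It lies strictly between them when $a,b>0$. □

Below the threshold, both denoising and coverage fail.

**Corollary 3.** *In the setting of corollary 2b, fix $p\in(0,1)$ and retain the fraction $p$ of points with the most pheromone.*

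*(a) The empirical law of the retained distances converges in probability to the law of $d$.*

*(b) For each $\epsilon>0$, there is $c>0$ such that for all large $N$, with probability at least $1-\epsilon$, the retained points avoid a stretch of the line of length $cN$.*

*(c) If also $\tau_N/\alpha\to\infty$, then with probability tending to one, a stretch of length $o(N)$ carries $1-o(1)$ of all pheromone.*

**Proof.** Now $a=0$ in equation 6.1. Let $b_p$ be the level above which $B$ spends time $p$. Up to $o(N)$ points, the retained set is $\{i:B(s_i/L)>b_p\}$, which proves part a.

Almost surely, $B<b_p$ on some closed subinterval of $(0,1)$ of positive length. Since $\log w_i\le0$, theorem 2 puts every point in that interval below the selection threshold for large $N$. This proves part b.

In part c, theorem 2 gives $\log f_i=a_N+M_N(B(s_i/L)+o(1))$ uniformly over all points, with $M_N\to\infty$. Brownian motion has a unique maximizer, and every fixed interval contains a positive fraction of the sample. The mass outside any fixed neighborhood of the maximizer therefore tends to zero. □

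The proof also identifies two modifications that pass the barrier.

**Corollary 4.** *Assume A1 to A3. Then $\mathcal C_N\to1$ in probability in either of the following cases:*

*(a) The profile is quadratic and $r\ge N^{2/7}\ell^{C_0}$.*

*(b) Each weight $w_{ij}$ is replaced by $w_{jj}$, so that a destination is scored against its own tangent line.*

**Proof.** In case a, $B_N=0$ and $\tau_N\tilde O(r^{-1/4})\to0$. In case b, the system remains admissible, the chain is reversible, and $e_{ij}=0$. Equation 5.4 makes $H$ constant, and the proof of lemma 4 applies unchanged. In both cases, $\alpha\log f_i$ equals a constant plus $\alpha\log w_i+o(1)$ on $[T,L-T]$. The argument for corollary 2a applies. □

## 7 Conclusion

Under A1 to A3, the pheromone of M3A ranks a noisy line correctly if and only if $r\gg N^{1/3}$. Comparisons between neighbors remain accurate at smaller radii, by lemma 4, in agreement with the single-patch analysis of Mohammadi et al. (2022). The failure comes from joining the patches: about $N/r$ contributions of order $1/r$ add up to a Brownian potential. In this regime, any sorting guarantee for a class of curves that contains straight lines must therefore require polynomially large neighborhoods. Scoring each point against its own tangent line removes that requirement on the line without any additional PCA.

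Our results do not cover weights truncated at a local percentile, walks of bounded length, $\gamma\ge1/2$, or manifolds of higher dimension. We also do not claim that the exponent $2/7$ for the quadratic profile is optimal.
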